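\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Best Uniform Approximation on the Hypersphere by von Mises--Fisher Mixtures with a Common Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Ng and Kwong proved that every continuous density on $S^m$ is a uniform limit of finite von Mises--Fisher mixtures whose components share one concentration. Let $E_N(f)$ be the least uniform error of such a mixture with $N$ components. We prove that $N^{2/m}E_N(f)/\log N$ converges for every $C^2$ density $f$, and we identify the limit in terms of two extremal problems on $\R^m$. The first depends only on the Hessians of $f$ at its zeros, and its value is within absolute constants of their largest Frobenius norm. The second is controlled by sphere packing, and is solved by the $E_8$ and Leech lattices for $m=8$ and $m=24$. In particular, the rate $N^{-2/m}\log N$ cannot be improved even for quadratic polynomial densities.
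\end{abstract}

\section{Introduction}
Mixtures of von Mises--Fisher distributions are a standard model for data on the unit hypersphere $S^m\subset\R^{m+1}$ \citep{banerjee2005}. The component with mean direction $y\in S^m$ and concentration $\kappa>0$ has density $K_\kappa(\langle x,y\rangle)$ with respect to surface measure, where
$$K_\kappa(t)=c_{m+1}(\kappa)e^{\kappa t}$$
and $c_{m+1}(\kappa)$ is the normalizing constant. \citet{ng2020} showed that every continuous density $f$ is within any given uniform distance $\delta$ of a mixture
\begin{equation}\label{mix}
\sum_{k=1}^N c_kK_\kappa(\langle x,y_k\rangle),\qquad c_k\ge0,\quad \sum_{k=1}^Nc_k=1 .
\end{equation}
They first take $\kappa$ so large that the convolution $K_\kappa*f$ is close to $f$, and then replace the convolution by a Riemann sum. This leaves open how large $\kappa$ and $N$ have to be when the weights and mean directions are chosen as well as possible.

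Several upper bounds are known. \citet{petrov2024} made the two steps quantitative for Lipschitz functions and $m\ge8$, and obtained $N=O(\delta^{-10-14m-4m^2})$ with real coefficients. \citet{sun2024} bound the error of spherical convolutions discretized by cubature rules. For normal mixtures, \citet{kruijer2010} improve on plain convolution by correcting the mixing density, under smoothness assumptions on $\log f$. The closest lower bound that we know is due to \citet{ma2024}. They determine, up to constant factors, how many atoms are needed to approximate a worst-case normal location mixture on the line with compactly supported mixing distribution and known variance.

In this paper we find the asymptotically optimal form of both steps, including the leading constants. For a $C^2$ density, the least error at concentration $\kappa$ is $(A(f)+o(1))/\kappa$. Whereas the error of convolution is governed by the trace of the Hessian on the whole sphere, $A(f)$ is governed by its Frobenius norm on the zero set. For any continuous density, once $K_\kappa*f$ is within $\delta/3$ of $f$, and provided $\delta$ is at least a fixed negative power of $\kappa$, the least number of components is asymptotic to
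$$\rho_m\,\mathrm{area}\{f>0\}\,\bigl(2\kappa\log(1/\delta)\bigr)^{m/2}.$$
The constant $\rho_m$ is bounded on one side by lattice sphere packings and on the other by the linear programming bound of \citet{cohn2003}. We then optimize over $\kappa$, which gives the asymptotic error for $C^2$ densities and the sharp order for H\"older densities. For Lipschitz densities, order $\delta^{-m}\log^{m/2}(1/\delta)$ components always suffice and are sometimes necessary. All our results concern the form (\ref{mix}), with non-negative weights and one concentration.

Section \ref{sec:background} collects the facts that we use and defines the two constants. The theorems are stated in Section \ref{sec:main} and proved in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{Background}
\label{sec:background}
The dimension $m\ge1$ is fixed. We write $\omega$ for surface measure on $S^m$, $d$ for geodesic distance, $\Delta$ for the Laplacian, and $\exp_x:\R^m\to S^m$ for the exponential map in an orthonormal frame at $x$. The area or volume of a set $U$ is $|U|$, the uniform norm is $\|\cdot\|$, and $\Omega_f=\{f>0\}$. Open balls in either space are denoted by $B(x,r)$, and $B_r=B(0,r)\subset\R^m$. The standard normal density on $\R^m$ is $\gamma$, and $\hat g(\xi)=\int g(u)e^{-i\langle\xi,u\rangle}du$. The positive constants $c$ and $C$ may change from line to line.

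For a measure $\mu$ on $S^m$ let $K_\kappa*\mu(x)=\int K_\kappa(\langle x,y\rangle)\,d\mu(y)$. A function $f$ is identified with the measure $f\,d\omega$, so that $K_\kappa*1=1$. Throughout, $h=\kappa^{-1/2}$. By Laplace's method, $c_{m+1}(\kappa)e^\kappa\sim(\kappa/2\pi)^{m/2}$. Hence, for $\kappa\ge1$,
\begin{equation}\label{gauss}
K_\kappa(\langle x,y\rangle)+h|\nabla_yK_\kappa(\langle x,y\rangle)|\le Ch^{-m}e^{-c\,d(x,y)^2/h^2},
\end{equation}
and as $\kappa\to\infty$,
\begin{equation}\label{local}
h^mK_\kappa(\langle\exp_xhu,\exp_xhv\rangle)\to\gamma(u-v)\quad\text{locally uniformly in }u,v.
\end{equation}
Consequently $\|K_\kappa*f-f\|$ tends to zero if $f$ is continuous, and is $O(h^s)$ if $f$ is H\"older of order $s\le1$. For $f\in C^2$, Taylor's formula gives, uniformly,
\begin{equation}\label{bias}
K_\kappa*f=f+\tfrac12h^2\Delta f+o(h^2).
\end{equation}

By the Funk--Hecke formula, convolution with $K_\kappa$ multiplies spherical harmonics of degree $\ell$ by $\lambda_\ell=I_{\ell+(m-1)/2}(\kappa)/I_{(m-1)/2}(\kappa)$, where $I_v$ is the modified Bessel function. \citet{amos1974} proved that
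$$\frac{I_{v+1}(\kappa)}{I_v(\kappa)}\ge\frac{\kappa}{v+1+\sqrt{\kappa^2+(v+1)^2}},\qquad v\ge0 .$$
The right side is at least $e^{-(v+1)/\kappa}$, and therefore
\begin{equation}\label{eigen}
\lambda_\ell\ge e^{-\ell(\ell+m)/(2\kappa)} .
\end{equation}
Let $\Pi_n$ be the space of spherical polynomials of degree at most $n$, and let $\dist_n(g)$ be the uniform distance from $g$ to $\Pi_n$. Jackson's inequality \citep{ragozin1971} states that
\begin{equation}\label{jackson}
\dist_n(g)\le Cn^{-j}\|g\|_{C^j},\qquad j=1,2 .
\end{equation}
Let $Z_\ell(x,y)$ be the kernel of the orthogonal projection of $L^2(\omega)$ onto the harmonics of degree $\ell$. The first assertion below is the usual localization estimate \citep[Section~2.6]{dai2013}. The second follows by inserting the Mehler--Heine formula \citep[Theorem~8.1.1]{szego1975}, which turns the sum into a Riemann sum.

\begin{lemma}\label{filter}
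Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For even $t\ge2$ put $L_t=\sum_\ell\zeta(\ell/t)Z_\ell$. Then $|L_t(x,y)|\le C_kt^m(1+t\,d(x,y))^{-k}$ for every $k$. As $t\to\infty$,
$$t^{-m}L_t\bigl(\exp_x(u/t),\exp_x(v/t)\bigr)\to\Phi(u-v)$$
locally uniformly, where $\hat\Phi(\xi)=\zeta(|\xi|)$.
\end{lemma}

We now define the two constants. For a positive semidefinite $m\times m$ matrix $H$ let $q_H(u)=\frac12\langle Hu,u\rangle$ and
$$a(H)=\inf_{\nu}\ \sup_{u\in\R^m}|q_H(u)-\gamma*\nu(u)|,$$
where $\nu$ ranges over positive Radon measures on $\R^m$. This number is invariant under orthogonal conjugation of $H$. For a $C^2$ density $f$ with Hessian $H_z$ at $z$, put
$$A(f)=\sup\{a(H_z):f(z)=0\},$$
with $A(f)=0$ if $f$ has no zero.

A positive Radon measure $\nu$ on $\R^m$ is a \emph{quadrature of bandwidth $t$} if $\int g\,d\nu=\int g\,du$, with absolute convergence, whenever $\hat g\in C_c^\infty(B_t)$. Translates of a quadrature are quadratures, and a normalized dilation changes the bandwidth at will. Put
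$$\rho_m=\liminf_{R\to\infty}\ \inf_\nu\frac{\#(\supp\nu\cap B_R)}{|B_R|},$$
where $\nu$ ranges over quadratures of bandwidth $1$.

Finally, let $\Theta_m^{\rm lat}$ be the greatest density of a lattice sphere packing in $\R^m$. The bound of \citet{cohn2003} is $\Theta_m^{\rm LP}=\inf|B_{1/2}|\,g(0)/\hat g(0)$, taken over real even Schwartz functions with
\begin{equation}\label{lp}
g\le0\ \text{outside }B_1,\qquad \hat g\ge0,\qquad \hat g(0)>0 .
\end{equation}
One has $\Theta_m^{\rm LP}=\Theta_m^{\rm lat}$ for $m=1$, for $m=8$ \citep{viazovska2017} and for $m=24$ \citep{cohn2017}, with values $1$, $\pi^4/384$ and $\pi^{12}/12!$. A recent computer-assisted preprint \citep{openai2026} gives the same equality for $m=2$, with value $\pi/\sqrt{12}$. We use that preprint only to evaluate $\rho_2$.

\section{Main Results}
\label{sec:main}
We first allow any number of components. Let $D_\kappa(f)$ be the infimum of $\|f-K_\kappa*\mu\|$ over probability measures $\mu$, or equivalently over finitely supported ones. The Frobenius norm is denoted by $\|\cdot\|_F$.

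\begin{theorem}\label{t1}
For every $C^2$ density $f$ on $S^m$,
$$\lim_{\kappa\to\infty}\kappa D_\kappa(f)=A(f).$$
Moreover, in every dimension and for every positive semidefinite $H$,
$$\frac{\|H\|_F}{60}\le a(H)\le\frac{\|H\|_F}{\sqrt8}.$$
\end{theorem}

By (\ref{bias}), the corresponding constant for $K_\kappa*f$ is $\|\Delta f\|/2$. This is always at least $\sqrt2\,A(f)$, and it is at least $\sqrt{2m}\,A(f)$ if the Hessians at the zeros are multiples of the identity.

Next, let $N(f;\kappa,\delta)$ be the least $N$ for which a mixture (\ref{mix}) of concentration $\kappa$ is within uniform distance $\delta$ of $f$. Up to the factor $1/3$, the hypothesis on $K_\kappa*f$ below is the one by which \citet{ng2020} choose their concentration.

\begin{theorem}\label{t2}
Let $f$ be a continuous density on $S^m$ and let $B>0$. Suppose that $\kappa\to\infty$ and $\delta\to0$ with $\delta\ge\kappa^{-B}$ and $\|K_\kappa*f-f\|\le\delta/3$. Then
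$$N(f;\kappa,\delta)=\bigl(\rho_m|\Omega_f|+o(1)\bigr)\bigl(2\kappa\log(1/\delta)\bigr)^{m/2}.$$
Moreover,
\begin{equation}\label{rho}
\frac{|B_1|}{(4\pi)^m\Theta_m^{\rm LP}}\le\rho_m\le\frac{|B_1|}{(4\pi)^m\Theta_m^{\rm lat}} .
\end{equation}
\end{theorem}

Thus $0<\rho_m<\infty$, and the packing results quoted above give
$$\rho_1=\frac1{2\pi},\qquad\rho_2=\frac{\sqrt3}{8\pi^2},\qquad\rho_8=\frac{16}{(4\pi)^8},\qquad\rho_{24}=\frac1{(4\pi)^{24}}.$$

Our main result concerns $E_N(f)$, the infimum of the uniform error over all mixtures (\ref{mix}) with $N$ components and any $\kappa>0$.

\begin{theorem}\label{t3}
\begin{enumerate}
\item For every $C^2$ density $f$ on $S^m$,
$$\lim_{N\to\infty}\frac{N^{2/m}}{\log N}\,E_N(f)=\frac4m\bigl(\rho_m|\Omega_f|\bigr)^{2/m}A(f).$$
The limit is positive if and only if $f$ has a zero with non-zero Hessian.
\item If a density $f$ is H\"older of order $s\in(0,1]$, then
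$$E_N(f)=O\bigl(N^{-s/m}(\log N)^{s/2}\bigr).$$
This is the exact order for the density proportional to $d(\cdot,z)^s$, where $z\in S^m$.
\end{enumerate}
\end{theorem}

For example, the limit is positive for the polynomial density $(m+1)x_1^2/|S^m|$, so further smoothness does not give a better rate. On $S^2$, for a $C^2$ density that is positive almost everywhere, the limit is $(\sqrt3/\pi)A(f)$. We do not have a closed form for $a(H)$, nor for $\rho_m$ outside the four dimensions above.

\section{Proof of Theorem 1}
\label{sec:p1}
We begin with the bounds on $a(H)$.

\begin{lemma}\label{frob}
$\|H\|_F/60\le a(H)\le\|H\|_F/\sqrt8$.
\end{lemma}
\begin{proof}
By homogeneity we may assume $\|H\|_F=1$. Write $q=q_H$, and let $b_j\in[0,1]$ be the eigenvalues of $H$. For a standard normal vector $X$, the variable $q(X)$ has mean $\bar q=\frac12\tr H$ and variance $1/2$. Take $d\nu=(q-\bar q)_+\,du$. Since $\gamma*(q-\bar q)=q$,
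$$0\le\gamma*\nu(u)-q(u)=\E\bigl(\bar q-q(u+X)\bigr)_+ .$$
The function $(\bar q-q)_+$ is even and has convex superlevel sets, so by the inequality of \citet{anderson1955} the expectation is largest at $u=0$. There it equals $\frac12\E|q(X)-\bar q|\le1/\sqrt8$.

Conversely, suppose that $|\gamma*\nu-q|\le1/60$. For $0\le t\le1/2$ let $X_t$ be centred normal with covariance $(I-tH)^{-1}-I$, and put
$$G(t)=\E\,(\gamma*\nu)(X_t)=\det(I-tH)^{1/2}\int e^{tq(v)}\gamma(v)\,d\nu(v).$$
This is within $1/60$ of $\E\,q(X_t)=\frac12\sum_jtb_j^2/(1-tb_j)$. Hence $G(0)\le1/60$, $G(1/4)\ge1/8-1/60$ and $G(1/2)\le1/2+1/60$. The Cauchy--Schwarz inequality gives
$$G(1/4)^2\le G(0)G(1/2)\prod_j\left(\frac{(1-b_j/4)^2}{1-b_j/2}\right)^{1/2}\le e^{1/16}G(0)G(1/2),$$
because each fraction is at most $1+b_j^2/8$. The left side exceeds $0.011$ and the right side is less than $0.010$, a contradiction.
\end{proof}

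The lower bound for $D_\kappa(f)$ comes from magnifying a mixture near a zero of $f$.

\begin{lemma}\label{blow}
Let $s>0$, and let $f$ be a density with $f\le C\,d(\cdot,z)^s$ such that $h^{-s}f(\exp_zhu)\to F(u)$ for every $u$. Suppose that along a sequence $\kappa\to\infty$ there are positive measures $\mu$ with $\|f-K_\kappa*\mu\|\le(\alpha+o(1))h^s$. Then $|F-\gamma*\nu|\le\alpha$ on $\R^m$ for some positive measure $\nu$.
\end{lemma}
\begin{proof}
We have $K_\kappa*\mu(y)\ge ch^{-m}\mu(B(y,h))$, so $\mu(B(y,h))\le Ch^m(d(y,z)^s+h^s)$. Let $\nu_h$ be the image of $h^{-m-s}\mu$ under $y\mapsto h^{-1}\exp_z^{-1}y$, where $\exp_z^{-1}y$ denotes a shortest preimage. Then $\nu_h(B_r)\le Cr^{m+s}$ for $r\ge1$, so a subsequence converges vaguely to a measure $\nu$. By (\ref{local}), with (\ref{gauss}) controlling the tails, $h^{-s}K_\kappa*\mu(\exp_zhu)\to\gamma*\nu(u)$ for every $u$.
\end{proof}

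For the upper bound we start from the bias-corrected function $f-\frac12h^2\Delta f$, in the spirit of \citet{kruijer2010}. Where it is negative, we repair it using nearly extremal measures for $a(H)$. No regularity of the zero set is required.

\begin{lemma}\label{glue}
Let $f$ be a $C^2$ density and let $\alpha>A(f)$. For all large $\kappa$ there is a continuous density $\varphi$ with $\|K_\kappa*\varphi-f\|\le\alpha h^2$. These densities satisfy $\|\varphi-f\|=O(h^2)$, and $\dist_n(\varphi)=o(h^2)$ whenever $nh\to\infty$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$, then a large $R$, and let $h\to0$. Constants $C$ may depend on $f$ and $\eta$, but not on $R$ or $h$. Put
$$\varphi_0=f-\tfrac12h^2\Delta f+\eta h^2 .$$
By (\ref{bias}), $K_\kappa*\varphi_0=f+\eta h^2+o(h^2)$. From a maximal $(Rh/4)$-separated set we obtain a smooth partition of unity $\{\chi_i\}$ with supports of diameter at most $Rh$ and $|\nabla^j\chi_i|\le C(Rh)^{-j}$ for $j\le3$, such that a ball of radius $kRh$, $k\ge1$, meets at most $Ck^m$ supports. Call $i$ \emph{active} if $\varphi_0(x_i)<0$ at some point $x_i\in\supp\chi_i$, and fix such a point. Then $f(x_i)\le Ch^2$ and $\Delta f(x_i)>2\eta$.

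By compactness, the active supports lie within distance $o(1)$ of the compact set $\{f=0,\ \Delta f\ge2\eta\}$. On this set the gradient vanishes and the Hessian does not, so the set lies locally in a $C^1$ hypersurface and has area zero. Hence the union of the active supports has area $o(1)$.

\emph{Local models.} For active $i$ we use the coordinate $u$ given by $y=\exp_{x_i}hu$. Then $\chi_i$ vanishes for $|u|>R$, and its derivatives of order $j\le3$ are $O(R^{-j})$. The function $F_i(u)=h^{-2}f(\exp_{x_i}hu)$ is non-negative, and both $F_i(0)$ and its second derivatives on $B_1$ are bounded. So $\nabla F_i(0)$ is bounded too. By Taylor's formula, every sequence of such functions with $h\to0$ has a subsequence that converges locally uniformly to a polynomial $p$ of degree at most two. This limit satisfies $0\le p\le C(1+|u|^2)$, and its Hessian is that of $f$ at a zero, in a suitable frame. We can therefore choose polynomials $p_i$ of this kind such that
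\begin{equation}\label{model}
h^{-2}\varphi_0=p_i-\tfrac12\Delta p_i+\eta+o(1)\quad\text{on }\supp\chi_i,
\end{equation}
uniformly in $i$.

Each $p_i$ is a translate of some $q_{H_z}$ plus a non-negative constant. So there is $\nu_i\ge0$ with $|\gamma*\nu_i-p_i|\le A(f)+\eta$, and in particular $\nu_i(B(u,1))\le C(1+|u|^2)$. Let $w_i\ge0$ be the convolution of $\nu_i$ with a fixed even smooth probability density of small support. This convolution changes $p_i$ by a constant, which is at most $\eta$ if the support is small enough. Put
$$\sigma_i=w_i-p_i+\tfrac12\Delta p_i,\qquad r_i=\gamma*\sigma_i=\gamma*w_i-p_i .$$
Then $|r_i|\le A(f)+2\eta$ and $|\sigma_i|+|\nabla\sigma_i|\le C(1+|u|^2)$. Define
$$\varphi_1=\varphi_0+h^2\sum_{\rm active}\chi_i\sigma_i=\sum_{\rm inactive}\chi_i\varphi_0+\sum_{\rm active}\chi_i(\varphi_0+h^2\sigma_i).$$
By (\ref{model}), $\varphi_0+h^2\sigma_i=h^2(w_i+\eta+o(1))$ on $\supp\chi_i$. Hence $\varphi_1\ge0$ for small $h$.

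\emph{The effect of the cutoffs.} We claim that
\begin{equation}\label{comm}
|\gamma*(\chi_i\sigma_i)(u)-\chi_i(u)r_i(u)|\le CR^{-1/3},\qquad|u|\le2R .
\end{equation}
On $B_{3R}$ we have $|r_i|\le C$ and, by differentiating $\gamma$, $|\nabla^3r_i|\le CR^2$. Interpolation on balls of radius $R^{-2/3}$ gives $|\nabla^jr_i(u)|\le CR^{2j/3}$ for $j\le2$ and $|u|\le2R$. In $\int\gamma(v)\chi_i(u-v)\sigma_i(u-v)\,dv$, expand $\chi_i$ about $u$ to second order. The constant term gives $\chi_i(u)r_i(u)$. A monomial of degree $j$ times $\gamma$ is a combination of derivatives of $\gamma$ of order at most $j$, so the terms of degree $j=1,2$ contribute $O(R^{-j}R^{2j/3})$. The remainder contributes $O(R^{-3}R^2)$. This proves (\ref{comm}).

We use (\ref{comm}) and (\ref{local}) when $d(y,x_i)\le2Rh$, and (\ref{gauss}) otherwise. For small $h$ this gives
$$|K_\kappa*(\chi_i\sigma_i)(y)-(\chi_ir_i)(y)|\le CR^{-1/3}\Bigl(1+\frac{d(y,x_i)}{Rh}\Bigr)^{-m-1},\qquad y\in S^m.$$
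The sum of the right sides over $i$ is at most $CR^{-1/3}$, and we fix $R$ so that this is at most $\eta$. Then, for small $h$,
\begin{equation}\label{glued}
\Bigl\|K_\kappa*\varphi_1-f-h^2\sum_{\rm active}\chi_ir_i\Bigr\|\le3\eta h^2 .
\end{equation}

\emph{Normalization.} Integrating (\ref{glued}), and recalling that the active supports cover area $o(1)$, we get $|\int\varphi_1\,d\omega-1|\le(3\eta|S^m|+o(1))h^2$. So $\varphi=\varphi_1/\int\varphi_1\,d\omega$ satisfies
$$\|K_\kappa*\varphi-f\|\le\bigl(A(f)+5\eta+3\eta|S^m|\,\|f\|+o(1)\bigr)h^2,$$
which is eventually at most $\alpha h^2$ if $\eta$ is small. With $R$ fixed, $\sum\chi_i\sigma_i$ is bounded and has $C^1$ norm $O(1/h)$. Thus $\|\varphi-f\|=O(h^2)$, and (\ref{jackson}) gives
$$\dist_n(\varphi)=O\bigl(n^{-2}+h^2\dist_n(\Delta f)+h/n\bigr)=o(h^2)$$
when $nh\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
At a zero $z$ the gradient of $f$ vanishes, so Lemma \ref{blow} applies with $s=2$ and $F=q_{H_z}$. It gives $\liminf\kappa D_\kappa(f)\ge a(H_z)$. Lemma \ref{glue} gives $\limsup\kappa D_\kappa(f)\le A(f)$, and Lemma \ref{frob} gives the last assertion.
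\end{proof}

\section{Proof of Theorem 2}
\label{sec:p2}
In this section $T=\sqrt{2\kappa\log(1/\delta)}$. This is the degree at which the eigenvalues $\lambda_\ell$ fall to about $\delta$. We first record two properties of quadratures, with constants that do not depend on the quadrature.

\begin{lemma}\label{quad}
Let $\nu$ be a quadrature of bandwidth $t\ge1$. Then $\nu(B(u,r))\le Cr^m$ for $r\ge1/t$. If $0<\beta<1$ and a Schwartz function $g$ satisfies
$$|\nabla^j\hat g(\xi)|\le\varepsilon(1+|\xi|)^{-m-1}\qquad\text{for }|\xi|\ge\beta t,\ j\le m+1,$$
then $|\int g\,d\nu-\int g\,du|\le C_\beta\varepsilon$.
\end{lemma}
\begin{proof}
Fix $g_*\ge0$ with $\hat g_*\in C_c^\infty(B_1)$ and $g_*\ge1$ on $B_1$. Integrating $g_*(t(\cdot-u))$ gives the first claim for $r=1/t$, and a covering gives it for larger $r$. Next take $\psi\in C_c^\infty(B_1)$ equal to $1$ on $B_\beta$, and write $g=g_0+g_1$ with $\hat g_0=\psi(\cdot/t)\hat g$. The quadrature is exact on $g_0$, and integration by parts gives $|g_1(u)|\le C_\beta\varepsilon(1+|u|)^{-m-1}$. Now use the first claim with $r=1$.
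\end{proof}

The next proof applies the Cohn--Elkies argument on the Fourier side. This is the Euclidean counterpart of the linear programming bound for designs \citep{delsarte1977}. The analogous extremal problem for point processes with a spectral gap is treated in dimensions $8$ and $24$ by \citet{cohen2026}.

\begin{lemma}\label{pack}
The inequalities (\ref{rho}) hold.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a densest lattice of minimal distance $1$, so that its covolume is $|B_{1/2}|/\Theta_m^{\rm lat}$. By Poisson summation, equal weights on the scaled dual lattice $2\pi\Lambda^*$ give a quadrature of bandwidth $1$. It has $(2\pi)^{-m}|B_{1/2}|/\Theta_m^{\rm lat}$ points per unit volume, which proves the upper bound.

For the lower bound we rescale, and consider a quadrature $\nu$ of bandwidth $R$ with $n<\infty$ support points in $B_1$. Fix $\beta\in(0,1)$, a function $g$ as in (\ref{lp}), and a non-zero $\chi\ge0$ in $C_c^\infty(B_1)$. Write $\mu=\chi\nu=\sum w_i\delta_{u_i}$. Apply Lemma \ref{quad} to $\chi(u)e^{-i\langle\xi,u\rangle}$, with $(1+\beta)/2$ in place of $\beta$. This gives $\hat\mu(\xi)=\hat\chi(\xi)+O(R^{-k})$ for every $k$, uniformly in $\nu$ and in $|\xi|\le\beta R$. Therefore
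\begin{align*}
(\beta R)^m\hat g(0)\frac{(\sum w_i)^2}{n}&\le(\beta R)^m\sum_{i,j}w_iw_j\,\hat g\bigl(\beta R(u_i-u_j)\bigr)=\int g\Bigl(\frac{\xi}{\beta R}\Bigr)|\hat\mu(\xi)|^2d\xi\\
&\le\int_{B_{\beta R}}g\Bigl(\frac{\xi}{\beta R}\Bigr)|\hat\mu(\xi)|^2d\xi=(2\pi)^mg(0)\int\chi^2+o(1).
\end{align*}
Also $\sum w_i=\int\chi+o(1)$. Let $R\to\infty$, then let $\beta\to1$ and let $\chi$ increase to the indicator of $B_1$. We obtain $\rho_m\ge(2\pi)^{-m}\hat g(0)/g(0)$.
\end{proof}

We now transplant quadratures to the sphere. Exactness is lost, but only by an amount smaller than every power of the degree.

\begin{lemma}\label{cub}
Let $\Omega\subset S^m$ be open and let $\eta>0$. For all large $t$ there is a finitely supported positive measure $Q$ on $S^m$ such that
\begin{enumerate}
\item $Q(B(x,r))\le Cr^m$ for $r\ge1/t$;
\item $|\int P\,dQ-\int P\,d\omega|\le C_kt^{-k}\|P\|$ for all $P\in\Pi_t$ and all $k$;
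\item $Q$ has at most $(\rho_m|\Omega|+\eta)t^m$ atoms in $\Omega$.
\end{enumerate}
The constants do not depend on $t$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Divide $S^m$ into finitely many small cells with boundaries of area zero, and smooth their indicators slightly. This gives a smooth partition of unity $\{\chi_i\}$ with $\sum_i|\Omega\cap\supp\chi_i|\le|\Omega|+\varepsilon$. Each $\chi_i$ has compact support in a normal coordinate chart $\Psi_i$, defined on a ball inside $B_1$, that distorts distances by a factor of at most $1+\varepsilon$. Let $J_i$ be the Jacobian of $\Psi_i$ and put $\tau=(1+\varepsilon)^3t$. For quadratures $\nu_i$ of bandwidth $\tau$, define $Q$ by
$$\int g\,dQ=\sum_i\int(\chi_ig)(\Psi_i(u))J_i(u)\,d\nu_i(u).$$
Property 1 follows from Lemma \ref{quad}.

There are arbitrarily large $R$ and quadratures $\nu$ of bandwidth $\tau$ with at most $(\rho_m+\varepsilon)\tau^m|B_R|$ support points in $B_R$. Let $U_i=\Psi_i^{-1}(\Omega\cap\supp\chi_i)$. For large $R$, the average of $\#(\supp\nu\cap(U_i+v))$ over $v\in B_{R-1}$ is at most $(\rho_m+2\varepsilon)\tau^m|U_i|$. Choose $v$ for which the count is at most the average, and let $\nu_i$ be the translate of $\nu$ by $-v$. Then $Q$ has finite support, and property 3 holds if $\varepsilon$ is small.

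For property 2, let $Y$ be a spherical harmonic of degree at most $t$. Then $-\Delta Y=\lambda Y$ with $\lambda\le(1+\varepsilon)t^2$ for large $t$. In one chart, let $e_\xi=e^{-i\langle\xi,u\rangle}$, and let $s_\xi$ be the squared length of the spherical gradient of $\langle\xi,u\rangle$. If $|\xi|\ge(1+\varepsilon)^2t$, then $s_\xi\ge(1+\varepsilon)^{-2}|\xi|^2\ge(1+\varepsilon)\lambda$, so $s_\xi-\lambda\ge c|\xi|^2$. For smooth $b$ with compact support in the chart, the product rule gives
$$b\,e_\xi=(-\Delta-\lambda)\Bigl(\frac{b\,e_\xi}{s_\xi-\lambda}\Bigr)+|\xi|^{-1}b_1e_\xi,$$
where $\supp b_1\subset\supp b$ and $\|b_1\|_{C^j}\le C_j\|b\|_{C^{j+2}}$. The first term integrates to zero against $Y$. Iterating, we find that $|\int Yb\,e_\xi\,d\omega|\le C_{k,b}|\xi|^{-k}\|Y\|_{L^2}$ for every $k$.

Take $b$ to be $\chi_i$ times a monomial in $u$, and sum over the at most $t+1$ harmonic components of $P$. It follows that the Fourier transform of $J_i\cdot(\chi_iP)\circ\Psi_i$, and each of its derivatives, is $O(|\xi|^{-k}\|P\|)$ on $|\xi|\ge\tau/(1+\varepsilon)$ for every $k$. Lemma \ref{quad} now gives property 2.
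\end{proof}

To use this rule we need a polynomial approximation of the kernel with a localized error.

\begin{lemma}\label{poly}
Fix $\beta\in(0,1)$, and suppose that $\kappa\to\infty$, $t/\sqrt\kappa\to\infty$ and $t/\kappa\to0$. There are polynomials $p$ of degree at most $t$ such that, uniformly for $0\le\theta\le\pi$,
$$|K_\kappa(\cos\theta)-p(\cos\theta)|\le e^{-(\beta^2-o(1))t^2/(2\kappa)}\,h^{-m}(1+\theta/h)^{-m-1}.$$
\end{lemma}
\begin{proof}
Write $G(\theta)=K_\kappa(\cos\theta)=\sum_{\ell\in\mathbb Z}G_\ell e^{i\ell\theta}$. Take a real even $\psi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\beta,\beta]$, and put $p(\cos\theta)=\sum\psi(\ell/t)G_\ell e^{i\ell\theta}$. Let $v=\beta t/\kappa$ and $M=vt$, so that $v\to0$ and $M\to\infty$. Comparison of Fourier coefficients shows that
$$G(\theta)-p(\cos\theta)=2\,\mathrm{Re}\int_\R G(\theta-r-iv)W(r)\,dr,$$
where $\hat W(\xi)=\mathbf 1_{\xi>0}\,(1-\psi(\xi/t))e^{-v\xi}$. Integration by parts gives
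$$|W(r)|\le CM^{m+3}e^{-\beta M}\,t\,(1+t|r|)^{-m-3}.$$
Also $|G(\theta-r-iv)|\le e^{\kappa(\cosh v-1)}G(\theta-r)$, and $\kappa(\cosh v-1)=(\frac12+o(1))\beta M$. Finally, (\ref{gauss}) and $1/h\le t$ give
$$G(\theta-r)\le Ch^{-m}(1+\theta/h)^{-m-1}(1+t|r|)^{m+1}.$$
Multiply these bounds and integrate in $r$, noting that $\beta M=\beta^2t^2/\kappa$.
\end{proof}

The following lemma takes the place of the Riemann sum.

\begin{lemma}\label{upper}
Let $f$ be a continuous density, and let $\kappa\to\infty$ and $\delta\to0$ with $\delta\ge\kappa^{-B}$. Put $n=\lceil(T\sqrt\kappa)^{1/2}\rceil$. Let $\varphi$ be continuous densities with $\|\varphi-f\|=O(\delta)$ and $\dist_n(\varphi)=o(\delta)$. Then there are probability measures $\mu$ with at most $(\rho_m|\Omega_f|+o(1))T^m$ atoms such that $\|K_\kappa*\mu-K_\kappa*\varphi\|=o(\delta)$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. Choose $P\in\Pi_n$ with $\|\varphi-P\|=o(\delta)$, and note that $n=o(T)$. Take $p$ from Lemma \ref{poly} with $t=(1+\eta)T$ and $\beta(1+\eta)>1$. Then
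$$|K_\kappa(\langle x,y\rangle)\varphi(y)-p(\langle x,y\rangle)P(y)|\le o(\delta)\,w(x,y),$$
where $w(x,y)=h^{-m}(1+d(x,y)/h)^{-m-1}$. Take $Q$ from Lemma \ref{cub} for $\Omega_f$ and degree $(1+2\eta)T$. By property 1, $\int w(x,\cdot)\,dQ\le C$, and the same holds for $\omega$. The polynomial $p(\langle x,\cdot\rangle)P$ has degree at most $(1+2\eta)T$ and norm $O(h^{-m})$. By property 2 and $\delta\ge\kappa^{-B}$, its integrals against $Q$ and $\omega$ differ by $o(\delta)$. Hence $\|K_\kappa*(\varphi Q)-K_\kappa*\varphi\|=o(\delta)$.

Let $\varepsilon=(\log(1/\delta))^{-1/4}$, and take an $\varepsilon h$-net of $S^m$ with $O((\varepsilon h)^{-m})=o(T^m)$ points. Move each atom of $\varphi Q$ that lies outside $\Omega_f$ to a nearest point of the net. Since $\varphi=O(\delta)$ outside $\Omega_f$, (\ref{gauss}) shows that this changes the convolution by at most $C\varepsilon\delta\int w(x,\cdot)\,dQ=o(\delta)$. Integrating in $x$, we see that the resulting measure has mass $1+o(\delta)$, so normalizing it costs another $o(\delta)$. It has at most $\bigl((\rho_m|\Omega_f|+\eta)(1+2\eta)^m+o(1)\bigr)T^m$ atoms. Now let $\eta\to0$ sufficiently slowly.
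\end{proof}

Conversely, an accurate mixing measure must look like a quadrature near a typical point of $\Omega_f$.

\begin{lemma}\label{lower}
Let $f$ be a continuous density, and let $\kappa\to\infty$ and $\delta\to0$. If probability measures $\mu$ with at most $N$ atoms satisfy $\|K_\kappa*\mu-K_\kappa*f\|=O(\delta)$, then $N\ge(\rho_m|\Omega_f|-o(1))T^m$.
\end{lemma}
\begin{proof}
Pass to a sequence along which $N/T^m$ tends to its lower limit. Fix $\beta\in(0,1)$ and let $t=2\lfloor\beta T/2\rfloor$. By (\ref{eigen}), eventually $\lambda_\ell\ge\delta^\beta$ for all $\ell\le t$. Take $L_t$ as in Lemma \ref{filter}, with $\zeta>0$ on $[0,1)$, and write $L_t\mu=\int L_t(\cdot,y)\,d\mu(y)$. By Parseval's identity, $\|L_t\mu-L_tf\|_{L^2}=O(\delta^{1-\beta})$. Hence $L_t\mu\to f$ in $L^2$.

Fix $\eta>0$, and choose $R$ such that every quadrature of bandwidth $1$ has at least $(\rho_m-\eta)|B_R|$ support points in $B_R$. With $w(x,y)=t^m(1+t\,d(x,y))^{-m-1}$, define
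\begin{gather*}
V(x)=\int w(x,\cdot)\,|L_t\mu-f|\,d\omega,\qquad W(x)=\int w(x,\cdot)\,d\mu,\\
n(x)=\#\bigl(\supp\mu\cap B(x,R/t)\bigr).
\end{gather*}
Then $\int V\,d\omega\to0$, $\int W\,d\omega\le C$ and $\int n\,d\omega\le N|B_R|t^{-m}$. Passing to a subsequence, we may assume that $V\to0$ almost everywhere. We claim that for every $\varepsilon>0$ and every $x\in\Omega_f$ with $V(x)\to0$,
\begin{equation}\label{count}
\liminf\bigl(n(x)+\varepsilon W(x)\bigr)\ge(\rho_m-\eta)|B_R| .
\end{equation}

We may suppose that the lower limit is finite, and work along a subsequence that attains it. Let $\nu_t$ be the image of $t^m\mu$ under $y\mapsto t\exp_x^{-1}y$. The integrals $\int(1+|v|)^{-m-1}d\nu_t(v)=W(x)$ are bounded, so a further subsequence converges vaguely to a measure $\nu$ with $\int(1+|v|)^{-m-1}d\nu<\infty$. Lemma \ref{filter}, with $k=m+2$ for the tails, gives $L_t\mu(\exp_x(u/t))\to\Phi*\nu(u)$ for every $u$. Since $V(x)\to0$ and $f$ is continuous, the continuous function $\Phi*\nu$ is identically $f(x)$.

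If $\hat g\in C_c^\infty(B_1)$, then $g=\Phi*g_1$ for a Schwartz function $g_1$ with the same integral as $g$, because $\hat\Phi>0$ on $B_1$ and $\hat\Phi(0)=1$. As $\Phi$ is even,
$$\int g\,d\nu=\int g_1\cdot(\Phi*\nu)\,du=f(x)\int g\,du .$$
So $\nu/f(x)$ is a quadrature of bandwidth $1$. The number of support points in an open ball is lower semicontinuous under vague convergence of positive measures, and (\ref{count}) follows.

Fatou's lemma now gives
$$(\rho_m-\eta)|B_R|\,|\Omega_f|\le|B_R|\liminf Nt^{-m}+C\varepsilon .$$
Let $\varepsilon\to0$, then $\eta\to0$ and $\beta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{pack} gives (\ref{rho}), and Lemma \ref{lower} gives the lower bound on $N(f;\kappa,\delta)$. For the upper bound take $\varphi=K_\kappa*f$. Then $\|\varphi-f\|\le\delta/3$ and $\|K_\kappa*\varphi-f\|\le2\delta/3$. Let $n$ be as in Lemma \ref{upper}, so that $\sqrt\kappa/n\to0$. Convolution preserves $\Pi_n$, and $\|K_\kappa*g\|_{C^1}\le C\sqrt\kappa\,\|g\|$ by (\ref{gauss}). Apply (\ref{jackson}) to $K_\kappa*(f-P)$, where $P\in\Pi_n$ is closest to $f$. This gives
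$$\dist_n(\varphi)\le\frac{C\sqrt\kappa}{n}\dist_n(f)\le\frac{C\sqrt\kappa}{n}\bigl(\dist_n(\varphi)+\delta/3\bigr).$$
Hence $\dist_n(\varphi)=o(\delta)$. Lemma \ref{upper} then gives a mixture of the required size with error at most $2\delta/3+o(\delta)$.
\end{proof}

\section{Proof of Theorem 3}
\label{sec:p3}
It remains to optimize over the concentration.

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Part 1.} Put $b=\rho_m|\Omega_f|$, and fix $\alpha>A(f)$ and $b'>b$. The densities of Lemma \ref{glue} satisfy the hypotheses of Lemma \ref{upper} with $\delta=1/\kappa$. So for large $\kappa$ there is a mixture with at most $b'(2\kappa\log\kappa)^{m/2}$ components and error at most $(\alpha+o(1))/\kappa$. Given $N$, take the largest integer $\kappa$ for which this number of components is at most $N$. Then
$$\kappa\sim\frac{m\,(N/b')^{2/m}}{4\log N}.$$
Letting $\alpha\to A(f)$ and $b'\to b$ proves the upper bound. This settles the case $A(f)=0$.

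Suppose that $A(f)>0$. For each $N$ choose an $N$-component mixture $K_\kappa*\mu$ whose error $\delta$ is at most $E_N(f)+N^{-2/m}$. Since $f$ has a zero and $K_\kappa\ge e^{-2\kappa}/|S^m|$, we have $\delta\ge e^{-2\kappa}/|S^m|$. By the upper bound, $\log(1/\delta)\ge(2/m-o(1))\log N$, and therefore $\kappa\to\infty$. Theorem \ref{t1} gives $\kappa\delta\ge A(f)-o(1)$. In particular $\|K_\kappa*f-f\|=O(\delta)$ by (\ref{bias}), so Lemma \ref{lower} applies. It yields
$$N^{2/m}\ge(1-o(1))\,b^{2/m}\,2\kappa\log(1/\delta)\ge(1-o(1))\,b^{2/m}\,\frac{2A(f)}{\delta}\cdot\frac2m\log N .$$
This is the required lower bound for $\delta$, and hence for $E_N(f)$. The criterion for the limit to be positive follows from Lemma \ref{frob}.

\emph{Part 2.} We have $\|K_\kappa*f-f\|\le C\kappa^{-s/2}$. By Theorem \ref{t2} with $\delta=3C\kappa^{-s/2}$, this error $\delta$ is reached with $O((\kappa\log\kappa)^{m/2})$ components. This gives the upper bound.

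Now let $f=c_0\,d(\cdot,z)^s$, and choose $N$-component mixtures with error $\delta\le E_N(f)+N^{-s/m}$. As in Part 1, $\log(1/\delta)\ge c\log N$ and $\kappa\to\infty$. If $\delta\kappa^{s/2}\to0$ along a subsequence, then Lemma \ref{blow} gives $c_0|u|^s=\gamma*\nu(u)$ with $\nu\ge0$. This is impossible, because $\gamma*\nu(0)=0$ forces $\nu=0$. Hence $\delta\ge c\kappa^{-s/2}$. Lemma \ref{lower} therefore applies, and gives
$$N^{2/m}\ge c\kappa\log(1/\delta)\ge c\,\delta^{-2/s}\log N .$$
Thus $\delta\ge cN^{-s/m}(\log N)^{s/2}$, and a bound of the same order follows for $E_N(f)$.
\end{proof}

\end{document}
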